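# When Is a Baseline Unimprovable? The Fixed Points of Relative Pessimism

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative pessimism, the principle behind ARMOR, cannot guarantee an improvement over a baseline that is optimal for some model in the version space. We ask whether anything else can block improvement. Allowing the learned policy to remember its own trajectory, we characterize the unimprovable policies among stationary baselines that return to their initial state. They are exactly the optimal policies of individual models in two cases: when the version space is rectangular, and when it is convex and the baseline visits every state. This holds at every discount factor.

In the second case we also quantify the improvement. If the baseline is $\Delta$-suboptimal in every model, one policy gains at least $\Delta\exp(-C(\Delta^{-1/2}+\Delta^{-2}))$ in all of them. Here $C$ is polynomial in the size of the MDP and the baseline's hitting time, and is the same for every horizon at least that hitting time. Neither exponent can be improved. Markov policies may gain nothing even when $\Delta$ is proportional to the horizon.

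## 1 Introduction

Offline reinforcement learning (RL) is often used to replace a policy that is already running. The data leave a set of plausible models, called the version space, and the replacement should do at least as well as the baseline in each of them. ARMOR (Xie et al., 2022; Bhardwaj et al., 2023) achieves this through *relative pessimism*, which maximizes the worst-case improvement over the baseline.

That improvement can be zero. Xie et al. call such a baseline a *fixed point* and list four kinds: the outputs of absolute pessimism, relative pessimism and regret minimization, and the optimal policy of any one model in the version space. We call policies of the last kind *greedy*. A greedy baseline cannot be improved because it might already be optimal. A fixed point that is not greedy is more troubling, since the data prove that it is suboptimal and yet certify no better policy.

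In this work, we ask: *if the data rule out that the baseline is optimal, must there be a policy that beats it in every model?* For Markov policies the answer is no. For policies with memory, we show that the answer is yes under recurrence and convexity or rectangularity conditions. We derive this from an exact description of fixed points that holds for every compact version space.

To our knowledge, this question has not been studied. The closest result is by Petrik et al. (2016), who consider the same objective for stationary policies. They observe that it reduces to absolute pessimism when the baseline's transitions are known exactly. Our characterization shows that such special cases decide whether improvement is possible even when those transitions are unknown.

It is known that memory can help in robust MDPs (Wiesemann et al., 2013), and Wang and Si (2026) use online learning to close the duality gap of the absolute objective under average reward. Under discounting, exploration has a cost. Conservative exploration (Garcelon et al., 2020) pays for it by allowing a small loss against the baseline, which relative pessimism forbids. Regret bounds (Jaksch et al., 2010) give an improvement of $\Delta-\tilde O(\sqrt H)$, where $H$ is the effective horizon and $\Delta$ is the baseline's smallest suboptimality over the version space. This is vacuous for $\Delta\lesssim\sqrt H$. For convex version spaces and baselines that visit every state, we replace $\sqrt H$ by $\sqrt\Delta$ and obtain a positive, horizon-independent improvement for every $\Delta>0$.

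Finally, we prove matching limits for large and small $\Delta$, and show by example why memory, recurrence and convexity are needed.

## 2 Preliminaries

**Markov Decision Process.** We fix finite state and action spaces $\mathcal S,\mathcal A$, an initial state $s_0$ and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. A model $M$ assigns to each pair $x=(s,a)$ a vector $M(x)=(R_M(x),P_M(x))$. Playing $x$ yields a Bernoulli reward with mean $R_M(x)$ and, independently, a next state drawn from $P_M(x)$.

The class $\Pi$ contains all randomized policies that may depend on past states, actions and rewards. We write $J_M(\pi)$ for the expected discounted return from $s_0$.

The baseline $\pi_{\rm ref}$ is stationary and may be randomized. With $V_M$ its value function, its advantage is $A_M(s,a)=R_M(s,a)+\gamma P_M(s,a)V_M-V_M(s)$. Telescoping gives the performance difference identity (Kakade and Langford, 2002):
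$$J_M(\pi)-J_M(\pi_{\rm ref})=\mathbb E_{\pi,M}\sum_{t\ge0}\gamma^tA_M(s_t,a_t).\tag{1}$$

**Relative Pessimism.** The version space $\mathcal M_\alpha$ is any nonempty compact set of models. Define
$$v=\max_{\pi\in\Pi}\min_{M\in\mathcal M_\alpha}\big[J_M(\pi)-J_M(\pi_{\rm ref})\big],\qquad
\Delta=\min_{M\in\mathcal M_\alpha}\max_{\pi\in\Pi}\big[J_M(\pi)-J_M(\pi_{\rm ref})\big].$$
ARMOR with policy class $\Pi$ outputs a policy attaining $v$. Its true improvement is therefore at least $v$ whenever $\mathcal M_\alpha$ contains the true model. We have $0\le v\le\Delta\le H$. The baseline is a **fixed point** if $v=0$ and **greedy** if $\Delta=0$.

The version space is *rectangular* if it is a product of one set for each pair $(s,a)$. Convexity refers to averaging the vectors $M(x)$. ARMOR's version space is a superlevel set of a concave score, so it is convex whenever the model class is.

**Assumption 1 (Return).** In every $M\in\mathcal M_\alpha$, the baseline revisits $s_0$ with probability one.

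This covers any task made of repeated episodes that start at $s_0$. We call the baseline *irreducible* if its state chain is irreducible in every model, which implies Assumption 1.

## 3 Fixed Points of Relative Pessimism

The fixed-point lemma of Xie et al. says that a maximizer of $\min_{M\in\mathcal M'}[J_M(\pi)+\psi(M)]$ is a fixed point, for any $\mathcal M'\subseteq\mathcal M_\alpha$ and any function $\psi$. Its converse takes $\psi(M)=-J_M(\pi_{\rm ref})$, which recovers the definition. We show that one can take $\psi=0$ and a specific kind of subset.

**Definition 1 (Fiber).** Let $X_M$ be the set of state-action pairs that $\pi_{\rm ref}$ plays with positive probability in $M$. The fiber of $M$ is
$$[M]=\{M'\in\mathcal M_\alpha: M'(x)=M(x)\text{ for all }x\in X_M\}.$$

A fiber consists of models that cannot be told apart by running the baseline.

**Theorem 1 (Characterization).** *Under Assumption 1, $\pi_{\rm ref}$ is a fixed point if and only if, for some $M\in\mathcal M_\alpha$,*
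$$\pi_{\rm ref}\in\operatorname*{argmax}_{\pi\in\Pi}\ \min_{M'\in[M]}J_{M'}(\pi).$$

The reason is that following the baseline costs nothing relative to the baseline. The learner can watch it for as long as needed. Discounting shrinks any later gain but does not change its sign.

**Corollary 2 (Fixed points are greedy).** *For every $\gamma\in(0,1)$, the baseline is a fixed point if and only if it is greedy, provided that either*

1. *$\mathcal M_\alpha$ is rectangular and Assumption 1 holds; or*
2. *$\mathcal M_\alpha$ is convex and the baseline is irreducible.*

*In case 2, a baseline that is not greedy is strictly improved in all models by one policy that overrides it at most once along the trajectory.*

The last statement is a robust counterpart of the classical fact that a suboptimal policy can be improved by a single deviation.

These results give no lower bound on the improvement, which could in principle vanish as the horizon or the version space varies. The next theorem rules this out.

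**Assumption 2 (Hitting time).** There is an integer $D$ with $2\le D\le H$ such that, in every $M\in\mathcal M_\alpha$, the baseline reaches any state from any other in expected time at most $D$.

**Theorem 3 (Horizon-free improvement).** *Let $\mathcal M_\alpha$ be convex, let Assumption 2 hold, and let $\Delta>0$. There is a constant $C$, bounded by a fixed polynomial in $|\mathcal S|,|\mathcal A|,D$, such that*
$$v\ \ge\ \Delta-C\sqrt\Delta\qquad\text{and}\qquad v\ \ge\ \Delta\exp\!\big(-C(\Delta^{-1/2}+\Delta^{-2})\big).$$

Returns here range over $[0,H]$. Thus ARMOR secures nearly all of $\Delta$ once the baseline's suboptimality *per step* is a large multiple of $1/H$. The regret argument in the introduction needs a per-step suboptimality of order $1/\sqrt H$. Unlike ARMOR's absolute performance bound, Theorem 3 involves no concentrability coefficient. It also assumes nothing about the mixing of policies other than the baseline.

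## 4 Limits of Guaranteed Improvement

### 4.1 Can the bounds be strengthened?

**Theorem 4 (Sharpness).** *There are instances with convex version spaces and deterministic baselines, satisfying Assumption 2, with the following properties.*

1. *For every $H\ge16$ and $\Delta\in[1,H/16]$, an instance with four states, three actions and $D=11$ has $v\le\Delta-\sqrt\Delta/64$.*
2. *For a sequence of positive values $\Delta\to0$, an instance with three states, $O(\log^5(1/\Delta))$ actions and $D=H=4$ has*
$$v\le\exp\!\big(-c\,\Delta^{-2}/\log^4(1/\Delta)\big),$$
*where $c>0$ is an absolute constant.*

The first part shows that a loss of order $\sqrt\Delta$ is necessary. The second shows that $\Delta^{-2}$ cannot be replaced by $\Delta^{-p}$ for any $p<2$ while $C$ remains polynomial. We do not determine whether a smaller exponent is possible when $C$ may depend arbitrarily on the number of actions.

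### 4.2 Which hypotheses matter?

**Proposition 5 (Fixed points that are not greedy).** *For every $H\ge16$, each of the following can occur.*

1. *No memory: the hypotheses of Theorem 3 hold with four states, three actions, $D=11$ and $\Delta\ge H/512$, yet no Markov policy or mixture of Markov policies has positive worst-case improvement.*
2. *No return: $\mathcal M_\alpha$ is convex and all fibers are singletons, yet $v=0<\Delta$.*
3. *No convexity: there are two models and Assumption 2 holds with $D=11$, yet $v=0$ and $\Delta\ge\sqrt H/32$.*
4. *No irreducibility: $\mathcal M_\alpha$ is convex and Assumption 1 holds, yet $v=0<\Delta$.*

**Unimprovability can be an effect of the policy class.** Under either condition of Corollary 2, a stationary policy produced by absolute pessimism, relative pessimism or regret minimization is either greedy or strictly improvable in every model. The difference can be large. In part 1 of Proposition 5, ARMOR over Markov policies returns the baseline, whereas ARMOR over $\Pi$ gains $\Omega(H)$.

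**Detecting suboptimality is enough to improve.** ARMOR's version space consists of the models whose score is within $\alpha$ of the best. Hence $\Delta>0$ says that the associated likelihood-ratio-type test rejects the hypothesis that the baseline is optimal. Under Corollary 2, the datasets that reject this hypothesis are exactly those that certify an improvement. This is a statement about information, and we make no claim that the improving policy can be computed efficiently.

## References

- S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.
- M. Bhardwaj, T. Xie, B. Boots, N. Jiang, C.-A. Cheng. Adversarial model for offline reinforcement learning. *NeurIPS*, 2023.
- J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 1949.
- D. Easley, N. Kiefer. Controlling a stochastic process with unknown parameters. *Econometrica*, 1988.
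- J. Forster, N. Schmitt, H. U. Simon, T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.
- E. Garcelon, M. Ghavamzadeh, A. Lazaric, M. Pirotta. Conservative exploration in reinforcement learning. *AISTATS*, 2020.
- G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- M. Petrik, Y. Chow, M. Ghavamzadeh. Safe policy improvement by minimizing robust baseline regret. arXiv:1607.03842, 2016.
- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
- S. Wang, N. Si. Non-rectangular average-reward robust MDPs: optimal policies and their transient values. arXiv:2603.00945, 2026.
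- W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.
- T. Xie, M. Bhardwaj, N. Jiang, C.-A. Cheng. ARMOR: a model-based framework for improving arbitrary baseline policies with offline data. arXiv:2211.04538, 2022.

# Appendix

## A Proofs for Section 3

We add an action $\circ$ that draws its move from $\pi_{\rm ref}$. This does not change the attainable returns. Thus $M(s,\circ)=\sum_a\pi_{\rm ref}(a|s)M(s,a)$ and $A_M(s,\circ)=0$. Let $\mathcal X=\mathcal S\times(\mathcal A\cup\{\circ\})$, and let $\Pi_1$ be the set of policies that play an action other than $\circ$ at most once.

We write $|\cdot|$ for the Euclidean norm, $\operatorname{sp}f=\max f-\min f$, and $\delta=\Delta/H$. The letter $C$ denotes a bound, polynomial in $|\mathcal S|,|\mathcal A|,D$, that may change from line to line. Under Assumption 2 we have $\gamma^D\ge\gamma^H\ge1/4$.

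### A.1 Technical Tools

**Lemma 6 (Least favorable prior).** *Let $\Pi'$ be $\Pi$ or $\Pi_1$. For a probability measure $\lambda$ on $\mathcal M_\alpha$, set*
$$B(\lambda)=\max_{\pi\in\Pi'}\mathbb E_{M\sim\lambda}\big[J_M(\pi)-J_M(\pi_{\rm ref})\big].$$
*Then $B$ is nonnegative and weakly lower semicontinuous, and*
$$\min_\lambda B(\lambda)=\max_{\pi\in\Pi'}\min_{M\in\mathcal M_\alpha}\big[J_M(\pi)-J_M(\pi_{\rm ref})\big].$$

*Proof.* Represent a policy by listing, for each finite history, the product of its action probabilities along that history. These lists form a compact convex subset of a countable product of intervals. The class $\Pi_1$ is the closed convex subset on which every history with two actions other than $\circ$ has weight zero.

The return is a uniform limit of finite-horizon returns, each linear in the list and polynomial in $M$. The prior-averaged improvement is therefore continuous and affine in each of the list and $\lambda$. By Sion (1958), a continuous function on a product of two compact convex sets that is affine in each argument has a saddle point. This gives the identity. Finally, $B$ is a supremum of continuous functions, one of which is zero. ∎

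For two given states, let $\beta_M=\mathbb E_M\gamma^\tau$, where $\tau$ is the time the baseline takes to travel from the first to the second. Under Assumption 2, Jensen's inequality gives $\beta_M\ge\gamma^D$.

**Lemma 7 (Smoothness).** *Under Assumption 2, let $M,\bar M\in\mathcal M_\alpha$. Put $u(x)=|M(x)-\bar M(x)|$ and $u^2=\sum_su(s,\circ)^2$. Then, for every $x\in\mathcal X$,*
$$|\beta_M-\beta_{\bar M}|\le Cu,\qquad |A_M(x)-A_{\bar M}(x)|\le C(u+u(x)).$$
*For fixed $\bar M$, the difference $A_M(x)-A_{\bar M}(x)$ is within $C(u^2+u\,u(x))$ of a linear function of $M-\bar M$.*

*Proof.* Let $K$ be the baseline's transition matrix in $M$, and let $G=(I-\gamma K)^{-1}$ and $V=V_M$. Bars denote the same objects in $\bar M$.

We first show that $\operatorname{sp}(Gc)\le D\operatorname{sp}c$ for every vector $c$. We may assume $\min c=0$. Then $f=Gc$ satisfies $0\le f\le H\operatorname{sp}c$, and for all $s,s'$,
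$$f(s)\ge\gamma^Df(s')\ge f(s')-(D/H)f(s').$$
This proves the claim. In particular, $\operatorname{sp}\bar V\le D$.

Now take $c=(R_M-R_{\bar M})(\cdot,\circ)+\gamma(K-\bar K)\bar V$, which is linear in $M-\bar M$. The rows of $K-\bar K$ sum to zero, so $\|c\|_\infty\le Cu$. The Bellman equations give
$$V-\bar V=Gc=\bar Gc+\gamma\bar G(K-\bar K)(V-\bar V).$$
Hence $\operatorname{sp}(V-\bar V)\le Cu$ and $\operatorname{sp}(V-\bar V-\bar Gc)\le Cu^2$.

For $x=(s,a)$, write $A_M(x)=\rho+\gamma\langle z,V\rangle$, where $\rho=R_M(x)-R_M(s,\circ)$ and $z=P_M(x)-P_M(s,\circ)$. The entries of $z$ sum to zero, and
$$\begin{aligned}A_M(x)-A_{\bar M}(x)={}&\big[\rho-\bar\rho+\gamma\langle z-\bar z,\bar V\rangle+\gamma\langle\bar z,\bar Gc\rangle\big]\\&+\gamma\langle\bar z,V-\bar V-\bar Gc\rangle+\gamma\langle z-\bar z,V-\bar V\rangle.\end{aligned}$$
The bracket is linear and has size at most $C(u+u(x))$. The rest has size at most $C(u^2+u\,u(x))$. Since $u\le C$, both claims about $A_M$ follow.

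Finally, regard $\beta$ as a function of the starting state. It equals $1$ at the target and satisfies $\beta=\gamma K\beta$ elsewhere. Therefore
$$\beta-\bar\beta=\mathbb E_M\sum_{t<\tau}\gamma^{t+1}\big((K-\bar K)\bar\beta\big)(s_t),$$
which has size at most $Cu$. ∎

The next lemma adapts the explore-or-exploit argument of Kearns and Singh (2002). It shows that only actions costing $O(\delta)$ ever need to be explored.

**Lemma 8 (Cheap exploration or exploitation).** *Under Assumption 2, let $M\in\mathcal M_\alpha$ and let $\mathcal K\subseteq\mathcal X$ contain every $(s,\circ)$. Let $W$ solve*
$$W(s)=\max_{a:(s,a)\in\mathcal K}\big[A_M(s,a)+\gamma P_M(s,a)W\big].\tag{2}$$
*Then $\min W\ge\gamma^D\max W\ge0$ and $\operatorname{sp}W\le D$. If $A_M(x)\le-D\delta$ for all $x\notin\mathcal K$, then $\max W\ge\Delta$.*

*Proof.* By (1), $W$ is the best improvement obtainable with pairs in $\mathcal K$, so $0\le W\le H$. Choosing $\circ$ in (2) shows that $\gamma^tW(s_t)$ is a supermartingale under the baseline. Stopping it at a maximizer of $W$ gives $\min W\ge\gamma^D\max W$. Thus $\operatorname{sp}W\le(D/H)\max W\le D$.

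For the last claim, suppose $\max W<\Delta$. Then $\operatorname{sp}W\le D\delta$, and every $(s,a)\notin\mathcal K$ satisfies
$$A_M(s,a)+\gamma P_M(s,a)W\le-D\delta+\max W\le W(s).$$
So $W$ also solves (2) with $\mathcal K=\mathcal X$. This gives $W(s_0)\ge\Delta$, a contradiction. ∎

### A.2 Guarantees about Planning with the Posterior Mean

Assume the hypotheses of Theorem 3. Fix a prior $\lambda$, draw $M\sim\lambda$, and fix integers $m\ge1$ and $L\ge D$.

We consider policies that first play $\circ$ for $8Dm$ steps. After this warm-up we reset the clock and proceed in rounds, starting at times $0=t_0<t_1<\cdots$. Let $\mathbb E_k$ denote expectation given the history at time $t_k$, including the warm-up. By convexity, $\bar M_k=\mathbb E_kM$ belongs to $\mathcal M_\alpha$. Using this history, the policy makes round $k$ one of two types.

- A **probe** of $x=(s,a)$, with $a\in\mathcal A$, plays $\circ$ until the state is $s$ and then plays $a$ once.
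- A **run** follows a maximizing action in (2) for $L$ steps. It uses the model $\bar M_k$ and the set $\mathcal K_k$ consisting of all $(s,\circ)$ and all pairs already probed $m$ times. We call the solution $W_k$.

Write $x_t=(s_t,a_t)$. The gain of round $k$ is $g_k=\sum_{t_k\le t<t_{k+1}}\gamma^tA_M(x_t)$. By (1), with $\Pi'=\Pi$,
$$B(\lambda)\ge\gamma^{8Dm}\sum_k\mathbb Eg_k.\tag{3}$$
Define the *planned gain* by
$$p_k=\begin{cases}\gamma^{t_k}\,\mathbb E_k[\beta_M]\,A_{\bar M_k}(x)&\text{for a probe of }x,\\ \gamma^{t_k}(\gamma^D-\gamma^L)\max W_k&\text{for a run,}\end{cases}$$
where $\beta_M$ refers to the trip made by the probe.

**Lemma 9 (Planning error).** *For every such policy,*
$$\mathbb E\sum_{\rm probes}(p_k-g_k)\le C\Big(\frac Hm+\sqrt{\frac Hm}\Big),\qquad
\mathbb E\sum_{\rm runs}(p_k-g_k)\le C\Big(\frac Hm+\sqrt{\frac{HL}m}\Big).$$

*Proof.* **Estimation.** Given $M$, generate for each $x\in\mathcal X$ an i.i.d. sequence of outcomes, consumed in order as $x$ is played. Encode an outcome by its reward and the indicator vector of its next state. This vector has mean $M(x)$ and squared norm at most $2$.

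Let $\hat M_n(x)$ be the average of the first $n$ outcomes, with $\hat M_0(x)=0$. Then $Z_n(x)=|M(x)-\hat M_n(x)|^2$ satisfies $\mathbb EZ_n(x)\le4/(n+1)$.

Split the warm-up into $4m$ blocks of length $2D$. By Markov's inequality, each block plays $(s,\circ)$ with conditional probability at least $1/2$. The number of such plays thus dominates a $\mathrm{Binomial}(4m,1/2)$ variable. By Chebyshev's inequality, it is below $m$ with probability at most $1/m$. Set $\tilde M(s)=0$ in that event and $\tilde M(s)=\hat M_m(s,\circ)$ otherwise. Then
$$Z=\sum_s|M(s,\circ)-\tilde M(s)|^2\quad\text{satisfies}\quad\mathbb EZ\le4|\mathcal S|/m.$$

Let $u_k$ and $u_k(x)$ be the distances of Lemma 7 between $M$ and $\bar M_k$. A conditional mean minimizes conditional squared error, so
$$\mathbb E_ku_k^2\le\mathbb E_kZ,\qquad \mathbb E_ku_k(x)^2\le\mathbb E_kZ_n(x)\ \text{ once $x$ has been played $n$ times}.\tag{4}$$
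The linear term in Lemma 7 has conditional mean zero, so
$$|\mathbb E_kA_M(x)-A_{\bar M_k}(x)|\le C\,\mathbb E_k[u_k^2+u_ku_k(x)].\tag{5}$$

**Probes.** A probe of $x$ has $\mathbb E_kg_k=\gamma^{t_k}\mathbb E_k[\beta_MA_M(x)]$. Writing $\beta_M=\beta_{\bar M_k}+(\beta_M-\beta_{\bar M_k})$ and applying (5) and Lemma 7, we obtain
$$p_k-\mathbb E_kg_k\le C\gamma^{t_k}\,\mathbb E_k[u_k^2+u_ku_k(x)].$$
Suppose this is the $n$-th probe of $x$. Then $t_k\ge n-1$, and
$$u_ku_k(x)\le\sqrt{m/n}\,u_k^2+\sqrt{n/m}\,u_k(x)^2.$$
We apply (4). Since $x$ and $n$ are known at time $t_k$, the tower property removes the conditioning. Each pair $(x,n)$ occurs at most once, so the total error is at most
$$C\sum_x\sum_{n\ge1}\gamma^{n-1}\Big[\big(1+\sqrt{m/n}\big)\mathbb EZ+\sqrt{n/m}\,\mathbb EZ_{n-1}(x)\Big].$$
The first bound follows from $\sum_n\gamma^{n-1}n^{-1/2}\le3\sqrt H$.

**Runs.** During a run, (2) gives $A_M(x_t)=W_k(s_t)-\gamma P_M(x_t)W_k+e_k(x_t)$, where
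$$e_k(x)=A_M(x)-A_{\bar M_k}(x)+\gamma\big(P_M(x)-P_{\bar M_k}(x)\big)W_k.$$
In conditional expectation, the discounted sum of the first two terms telescopes to
$$\gamma^{t_k}\,\mathbb E_k\big[W_k(s_{t_k})-\gamma^LW_k(s_{t_{k+1}})\big].$$
This is at least $p_k$ by Lemma 8.

Let $N_k(x)=\sum_{t_k\le t<t_{k+1}}\gamma^t\mathbf 1\{x_t=x\}$. It vanishes outside $\mathcal K_k$ and is known at time $t_{k+1}$. It is at most $w_k=\gamma^{t_k}(1-\gamma^L)H$, which is known at time $t_k$. Consequently,
$$\mathbb E\sum_{\rm runs}(p_k-g_k)\le\mathbb E\sum_{\rm runs}w_k\sum_{x\in\mathcal K_k}|\mathbb E_{k+1}e_k(x)|.\tag{6}$$
Runs do not overlap, so $\sum w_k\le H$ and $\sum w_k^2\le HL$.

Fix $x$. Let $\Phi=(A_M(x),M(x))$, $\Phi_k=\mathbb E_k\Phi$ and $Z'=2Z+Z_m(x)$, so that $\mathbb EZ'\le C/m$. When $x\in\mathcal K_k$, (4) gives $\mathbb E_k[u_k^2+u_k(x)^2]\le\mathbb E_kZ'$. Together with (5) and $\operatorname{sp}W_k\le D$, this yields
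$$|\mathbb E_{k+1}e_k(x)|\le C\,\mathbb E_kZ'+C\,|\Phi_{k+1}-\Phi_k|.$$
The first term contributes at most $CH/m$ to (6).

For the second term, compare the conditional mean $\Phi_k$ with the estimate $(A_{\bar M_k}(x),\bar M_k(x))$. Lemma 7 gives $\mathbb E_k|\Phi-\Phi_k|^2\le C\,\mathbb E_kZ'$ whenever $x\in\mathcal K_k$. The sets $\mathcal K_k$ increase. Applying this bound at the first round with $x\in\mathcal K_k$, and using orthogonality of martingale increments, we get
$$\mathbb E\sum_{k:\,x\in\mathcal K_k}|\Phi_{k+1}-\Phi_k|^2\le C\,\mathbb EZ'\le C/m.$$
By Cauchy–Schwarz, the second term contributes at most $C\sqrt{HL/m}$. ∎

### A.3 Proof of Main Theorems

*Proof of Theorem 1.* The baseline's return is constant on a fiber. If the baseline is max-min optimal on $[M]$, no policy strictly improves on it throughout $[M]$. Hence $v=0$.

For the converse, we use the posterior consistency argument of Doob (1949), in the spirit of the limit beliefs of Easley and Kiefer (1988). Let $\Pi'$ be $\Pi$ or $\Pi_1$, and suppose that no policy in $\Pi'$ has positive worst-case improvement. We claim that
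$$B(\lambda_\infty)=0\ \text{ for some prior $\lambda_\infty$ concentrated on a single fiber}.\tag{7}$$

By Lemma 6, some prior $\lambda$ has $B(\lambda)=0$. Draw $M\sim\lambda$ and play $\circ$ forever. Let $h$ be a history of positive probability that ends at $s_0$ after $t$ steps, and let $\lambda_h$ be the posterior.

Consider the policy that follows the baseline unless $h$ occurs, in which case it starts a policy attaining $B(\lambda_h)$. It belongs to $\Pi'$ and has average improvement $\Pr(h)\gamma^tB(\lambda_h)$. Hence $B(\lambda_h)=0$.

By Assumption 1, there are almost surely infinitely many returns to $s_0$. Apply martingale convergence to a countable dense set of continuous functions of $M$. It shows that the posteriors at these returns almost surely converge weakly to $\lambda_\infty$, the conditional law of $M$ given the whole trajectory. Lower semicontinuity gives $B(\lambda_\infty)=0$.

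The states reachable from $s_0$ form a recurrent class. The trajectory therefore almost surely contains exactly the pairs in $X_M$, each infinitely often. By the strong law, it determines $X_M$ and the restriction of $M$ to $X_M$. So $\lambda_\infty([M])=1$ almost surely, and any typical realization proves (7).

Taking $\Pi'=\Pi$, every policy $\pi$ satisfies
$$\min_{M'\in[M]}J_{M'}(\pi)\le\mathbb E_{M'\sim\lambda_\infty}J_{M'}(\pi)\le J_M(\pi_{\rm ref}).$$
Thus the baseline is max-min optimal on $[M]$. ∎

*Proof of Corollary 2.* A greedy baseline is a fixed point because $v\le\Delta$.

In case 1, let the baseline be a fixed point and take the fiber $[M]$ from Theorem 1. It is rectangular. As in Iyengar (2005), let $W$ be the fixed point of the contraction
$$W(s)=\max_a\min_{M'\in[M]}\big[R_{M'}(s,a)+\gamma P_{M'}(s,a)W\big].$$
By rectangularity, the minimizers for the individual pairs form one model $\bar M\in[M]$, whose optimal value function is $W$. A policy that selects maximizing actions has value at least $W$ throughout $[M]$. Theorem 1 then gives $W(s_0)\le J_{\bar M}(\pi_{\rm ref})$, so the baseline is optimal in $\bar M$.

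In case 2, suppose that no policy in $\Pi_1$ has positive worst-case improvement. Take $\lambda_\infty$ from (7) with $\Pi'=\Pi_1$. By convexity, its mean $\bar M$ lies in the same fiber.

By irreducibility, the baseline has the same rewards and transitions at every state throughout this fiber. Its value function and the factors $\beta>0$ are therefore constant there, and its advantages are affine in the model. Travelling to $s$, playing $a$ once and resuming the baseline has average improvement $\beta A_{\bar M}(s,a)$. Since $B(\lambda_\infty)=0$, all advantages in $\bar M$ are nonpositive. By (1), the baseline is greedy. This proves both claims of case 2. ∎

*Proof of Theorem 3.* By Lemma 6, it suffices to bound $B(\lambda)$ from below for every prior $\lambda$.

**Large $\Delta$.** The first inequality is trivial when $\Delta<1$, so let $\Delta\ge1$. Set
$$m=\lceil H/\sqrt\Delta\rceil\le2H/\sqrt\Delta,\qquad L=D\lceil\sqrt\Delta\rceil.$$
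In round $k$, probe a pair $x\notin\mathcal K_k$ with $A_{\bar M_k}(x)>-D\delta$ if one exists. Otherwise make a run.

We compare $p_k$ with $\Delta_k=\Delta(\gamma^{t_k}-\mathbb E_k\gamma^{t_{k+1}})$, whose expectations sum to $\Delta$.

- A probe has expected length at most $D+1$, so $\Delta_k\le(D+1)\delta$. Also $p_k\ge-D\delta$. There are at most $|\mathcal S||\mathcal A|m$ probes.
- In a run, Lemma 8 gives $\max W_k\ge\Delta$, so $\Delta_k-p_k\le\gamma^{t_k}D\delta$. Moreover, $\sum_{\rm runs}\gamma^{t_k}\le(1-\gamma^L)^{-1}\le1+H/L$.

Lemma 9 now yields
$$\sum_k\mathbb Eg_k\ge\Delta-C\Big(m\delta+\delta+\frac\Delta L+\frac Hm+\sqrt{\frac{HL}m}\Big)\ge\Delta-C\sqrt\Delta.$$
Since $1-16D/\sqrt\Delta\le\gamma^{8Dm}\le1$, inequality (3) gives $v\ge\Delta-C_1\sqrt\Delta$ for a polynomial $C_1\ge1$.

**Arbitrary $\Delta$.** Now let every round probe a maximizer of $A_{\bar M_k}$. By (1) and $\bar M_k\in\mathcal M_\alpha$, this maximum is at least $\delta$. Also $\mathbb Et_k\le k(D+1)$. By Jensen's inequality,
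$$\sum_k\mathbb Ep_k\ge\frac\delta4\sum_k\gamma^{k(D+1)}\ge\frac\Delta{8D}.$$
Take $m=\lceil C_2H(\Delta^{-1}+\Delta^{-2})\rceil$ for a sufficiently large polynomial $C_2$. The probe error in Lemma 9 is then at most $\Delta/(16D)$. Using (3), $\gamma^H\ge1/4$ and $\Delta\le H$, we obtain
$$v\ge\frac\Delta{16D}\exp\!\big(-C(\Delta^{-1}+\Delta^{-2})\big).\tag{8}$$

**Combining the bounds.** If $\Delta\ge4C_1^2$, the first bound gives $v\ge\Delta\exp(-2C_1/\sqrt\Delta)$. Otherwise $\log(16D)\le2C_1\log(16D)/\sqrt\Delta$. The second inequality of the theorem then follows from (8) and $\Delta^{-1}\le\Delta^{-1/2}+\Delta^{-2}$. ∎

## B Proofs for Section 4

The examples consist of two-step episodes. The agent chooses an action at $s_0$, moves to a middle state where all actions are equivalent, and returns to $s_0$.

Write $A_M(a)=A_M(s_0,a)$ and $T=1/(1-\gamma^2)\ge H/2$. If $a_i$ is the action in episode $i\ge0$, the improvement is $\mathbb E\sum_i\gamma^{2i}A_M(a_i)$. In particular, $\Delta=T\min_M\max_aA_M(a)$. We bound $v$ from above by exhibiting a prior.

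### B.1 A Four-State Family

Fix $\epsilon\in[0,1/4]$, $\kappa>0$ and $d$ with $|d|+\kappa\le1/4$. Models are indexed by $\theta\in[-1,1]$ and depend affinely on it.

- The middle state $y\in\{-1,0,1\}$ has mean reward $(1+y\epsilon\theta)/2$.
- The baseline action has mean reward $1/2$. It moves to $0$ with probability $1/2$, and to $y=\pm1$ with probability $(1+y\epsilon\theta)/4$.
- Action $a=\pm1$ has mean reward $1/2+d+\kappa a\theta$ and moves to $0$.

A baseline episode visits each middle state with probability at least $3/16$, so hitting times are at most $11$. For $a=\pm1$,
$$A_\theta(a)=d+\kappa a\theta-\gamma\epsilon^2\theta^2/4.\tag{9}$$
If $\kappa=\gamma\epsilon^2/4$ and $d>0$, then $\max_aA_\theta(a)=d+\kappa(|\theta|-\theta^2)$. In that case $\Delta=dT$.

Use the uniform prior on $\theta=\pm1$, and let $q_i$ be the posterior mean before episode $i$. Then $q_i=\tanh(\Lambda_i/2)$, where $\Lambda_i$ is the log-likelihood ratio. A baseline episode changes $\Lambda_i$ by at most $2\log\frac{1+\epsilon}{1-\epsilon}\le8\epsilon$. Any other episode changes it by at most $8\kappa$. The corresponding changes in $q_i$ are at most $4\epsilon$ and $4\kappa$.

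Let $n_0$ and $n_1$ be the expected discounted numbers of baseline and other episodes, so that $n_0+n_1=T$. Since $q_i$ is a martingale with $q_0=0$,
$$Q:=\sum_i\gamma^{2i}\,\mathbb Eq_i^2\le T\sum_i\gamma^{2i}\,\mathbb E(q_{i+1}-q_i)^2\le16T(\epsilon^2n_0+\kappa^2n_1).\tag{10}$$

*Proof of Theorem 4, part 1.* Take $d=\Delta/T$, $\kappa=\sqrt\Delta/(16T)$ and $\epsilon^2=4\kappa/\gamma$. Then $d\le1/8$, $\kappa\le d/16$ and $\epsilon^2\le8\kappa\le1/16$, so the parameters are admissible.

The posterior advantage of an episode falls short of $d$ by exactly $d$ if the baseline is played. Otherwise it falls short by at least $\kappa(1-|q_i|)\ge\kappa(1-q_i^2)/2$. Since $d\ge\kappa$, the total shortfall from $\Delta$ is at least
$$\frac d2n_0+\frac\kappa2(T-Q)\ \ge\ n_0\Big(\frac d2-64T\kappa^2\Big)+\frac{\kappa T}2\big(1-16T\kappa^2\big).$$
As $T\kappa^2=d/256$, the first term is nonnegative and the second is at least $\sqrt\Delta/64$. ∎

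*Proof of Proposition 5.*

1. Take $\epsilon=1/4$, $\kappa=\gamma/64$ and $d=\kappa/2$, so $\Delta=\gamma T/128\ge H/512$. Under any mixture of Markov policies, even time-dependent ones, the actions at $s_0$ are independent of $\theta$. By (9), both nonbaseline actions have prior mean advantage $-\kappa/2$.

2. Use the same parameters, but send the middle states to an absorbing state with reward zero. Only one decision is made, before any observation, so $v=0<\Delta=d$. The baseline's transition probabilities determine $\theta$, so fibers are singletons.

3. Keep only $\theta=\pm1$. Take $\epsilon=0$, $\kappa=1/(8\sqrt T)$ and $d=-\kappa/2$. Then $\Delta=\kappa T/2\ge\sqrt H/32$. A nonbaseline action has posterior advantage at most $\kappa(|q_i|-1/2)\le\kappa(q_i^2-1/4)$. The average improvement is thus at most $\kappa(Q-n_1/4)$, which is nonpositive by (10).

4. Let $\theta\in[-1,1]$. Make the baseline move to $0$. Make both other actions move to $0$ with probability $1/2$, and to $y=\pm1$ with probability $(1-y\epsilon\theta)/4$. Formula (9) still holds. Take $\epsilon=1/(10\sqrt T)$, $\kappa=\gamma\epsilon^2/4$ and $d=\kappa/2$, so $\Delta>0$. Baseline episodes now leave $q_i$ unchanged, and other episodes change it by at most $4\epsilon+4\kappa\le5\epsilon$. Hence $Q\le25T\epsilon^2n_1=n_1/4$. As in part 3, the average improvement is at most $\kappa(Q-n_1/4)\le0$. ∎

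### B.2 Exponentially Small Improvement

We use the known fact that thresholds on an ordered set have large-margin embeddings in low dimension (see Ben-David et al., 2002; Forster et al., 2003). We include a proof of the form we need.

**Lemma 10.** *Let $I$ be an ordered set of size $2^\ell$, and let $N=128\ell^5$. There are vectors $b_j\in[-1,1]^N$, $j\in I$, with the following property. For every nonempty proper prefix of $I$, the convex hulls of the vectors inside and outside the prefix are at $\|\cdot\|_\infty$-distance at least $1/(2\ell^2)$.*

*Proof.* Assign to each proper dyadic interval $U\subset I$ an independent uniform vector $z_U\in\{\pm1\}^N$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{2\ell+2}e^{-4\ell}>0$, all distinct pairs satisfy $|\langle z_U,z_{U'}\rangle|\le N/(4\ell^2)$. Fix such vectors and put $b_j=\ell^{-1}\sum_{U\ni j}z_U$.

A prefix is a disjoint union of at most $\ell$ dyadic intervals. Let $z$ be the sum of their vectors. Then $\langle z,b_j\rangle\ge3N/(4\ell)$ inside the prefix and $\langle z,b_j\rangle\le N/(4\ell)$ outside it. The claim follows from $\|z\|_1\le N\ell$. ∎

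*Proof of Theorem 4, part 2.* Let $\gamma=3/4$, so $T<3$. For $\ell\ge3$, set
$$n=2^{\ell-1},\qquad I=\{-n,\dots,n-1\},\qquad\epsilon=2^{-\ell},\qquad w_j=j\epsilon,\qquad\eta=\frac{\gamma\epsilon}{5632\,\ell^2}.$$
In the model $M_j$, the middle state $y=\pm1$ has mean reward $(1+yw_j)/2$. There are three kinds of action.

- The baseline has mean reward $1/2$ and moves to a uniform $y$. Its hitting times are at most $4$.
- A *guess* $g\in\{0,1\}$ moves to a uniform $y$. It has mean reward $1/2+\eta-44\eta\,\mathbf 1\{j\not\equiv g \bmod 2\}$.
- A *test* $(r,\sigma)\in\{1,\dots,N\}\times\{\pm1\}$ moves to $y$ with probability $(1+y\sigma b_j(r))/2$. It has mean reward $1/2-3\eta-\gamma\sigma b_j(r)w_j/2$.

All mean rewards lie in $[0,1]$. Let $\mathcal M_\alpha$ be the convex hull of the $M_j$.

**The size of $\Delta$.** In the model $\sum_j\nu_jM_j$, the advantages are
$$A(g)=\eta\big(1-44\,\nu\{j\not\equiv g\}\big),\qquad A(r,\sigma)=-3\eta-\tfrac{\gamma\sigma}2\operatorname{Cov}_\nu\big(b_j(r),w_j\big).$$
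If one parity has $\nu$-mass at most $1/88$, some guess has advantage at least $\eta/2$.

Otherwise let $\bar w=\mathbb E_\nu w_j$. At most one $w_j$ is closer than $\epsilon/2$ to $\bar w$, so $\mathbb E_\nu|w_j-\bar w|\ge\epsilon/176$. Splitting the covariance by the sign of $w_j-\bar w$ gives
$$\operatorname{Cov}_\nu(b_j,w_j)=\tfrac12\,\mathbb E_\nu|w_j-\bar w|\,(b^+-b^-).$$
Here $b^+$ and $b^-$ are convex combinations of the $b_j$ with $w_j>\bar w$ and $w_j<\bar w$, respectively. By Lemma 10, some coordinate of this covariance has size at least $\epsilon/(704\ell^2)$. Some test therefore has advantage at least $-3\eta+4\eta=\eta$.

In each $M_j$ the largest advantage is $\eta$. We conclude that $\eta/2\le\Delta\le3\eta$.

**The size of $v$.** Give $M_j$ prior weight proportional to $e^{-j^2/2}$. After $i\le n^2/2$ baseline episodes, its posterior weight is proportional to $e^{f(j)}$, where
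$$f(j)=-j^2/2+i_+\log(1+j\epsilon)+i_-\log(1-j\epsilon),\qquad i_++i_-=i.$$
On the real interval $[-n,n]$ we have $-2\le f''\le-1$, and $|f'(0)|\le i\epsilon\le n/4$. Thus $f$ has an interior maximizer $j^*$ with $|j^*|\le n/4$, and
$$-(j-j^*)^2\le f(j)-f(j^*)\le-(j-j^*)^2/2.$$
Each parity has an index in $I$ within distance $1$ of $j^*$. Also $\sum_je^{f(j)-f(j^*)}\le1+\sqrt{2\pi}<4$. So on every such history, each parity has posterior mass greater than $1/(4e)>1/11$.

If the first nonbaseline action occurs in an episode $i\le n^2/2$, its posterior advantage is therefore at most $-3\eta$. All later episodes together recover less than $\eta T<3\eta$. Only a later first deviation can contribute positively, and so
$$v\le3\eta\,\gamma^{n^2}\le\gamma^{n^2}.$$

Finally, $\Delta\le2^{-\ell}$ gives $\ell\le\log_2(1/\Delta)$, and $\Delta\ge\eta/2$ gives $n=\Omega(1/(\Delta\ell^2))$. The number of actions is $2N+3=O(\log^5(1/\Delta))$. Letting $\ell\to\infty$ proves the claim. ∎
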